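\documentclass[11pt]{article}

\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[font={small}]{caption}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Ibar}{\overline{\mathcal{I}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\TD}{\mathrm{TD}}
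\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{Temporal Difference Learning Without Mixing:\\ Exact Rates for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear policy for the discounted Linear Quadratic Regulator (LQR) has a finite value function whenever $\sqrt{\gamma}L$ is stable, where $L$ is the closed-loop matrix. The theory of temporal difference learning on LQR assumes that $L$ itself is stable. We determine what happens without this assumption. We call a method model-free if its error bounds are valid whenever the value function is quadratic. For every $L$ with a finite value function, apart from a non-generic set of purely explosive matrices, we find the optimal rate of model-free policy evaluation from one trajectory. A normalized Least-Squares Temporal Difference (LSTD) estimator attains it.

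The rate depends on the Jordan structure of $L$. A stable mode together with an integrator requires $\varepsilon^{-4}$ samples, and together with an undamped oscillator it requires $\exp(\Theta(1/\varepsilon))$. With a double integrator, an infinite trajectory does not suffice. A model-based estimator needs $\widetilde{O}(\varepsilon^{-2})$ samples on all three. We also show that ordinary LSTD is inconsistent on a system with two state variables, that the gap can be exponential in the dimension on stable systems, and that the impossibility extends to learning the optimal controller.
\end{abstract}

\section{Introduction}

Is the large amount of data used by model-free reinforcement learning (RL) a defect of particular algorithms, or a statistical necessity? Tu and Recht~\cite{tu18} proposed to study this question on the Linear Quadratic Regulator (LQR). They bounded the error of the Least-Squares Temporal Difference (LSTD) estimator~\cite{bradtke96} along one trajectory of the closed loop
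\begin{align}
  X_{k+1} = L X_k + W_k \:, \quad X_0 = 0 \:, \quad W_k \sim \mathcal{N}(0, I_n) \text{ i.i.d.} \label{eq:lti}
\end{align}
They asked for information-theoretic lower bounds, and for conditions under which model-based methods must win. They also pointed out a case that their mixing argument cannot reach: the value function is finite as soon as $\sqrt{\gamma}L$ is stable, even if $L$ is not. This case includes closed loops with an integrator, an undamped oscillation, or a drifting reference signal.

For model-based methods, mixing turned out to be unnecessary. Least squares recovers $L$, and hence the value function, at the rate $\widetilde{O}(N^{-1/2})$ whenever the spectral radius is at most one~\cite{simchowitz18}. We show that the corresponding statement for model-free methods is false, and we determine what replaces it.

A lower bound needs a definition of ``model-free.'' Temporal difference methods rest on the linear-architecture assumption, which here says that the value function is quadratic. We call a confidence set model-free if it is valid for every Markov chain that satisfies this assumption and a variance bound. It may use the data in any way. We then ask how small such a set can be when the data in fact come from~\eqref{eq:lti}.

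Our main result, Theorem~\ref{thm:main}, is that the answer is $J_N^{-1/2}$, with $J_N$ given in Table~\ref{tab:rates}. Here $\rho$ and $\mu$ are the largest and smallest moduli of the eigenvalues of $L$. When $\rho = 1$, we let $m$ be the largest size of a Jordan block with eigenvalue on the unit circle, and $q$ the number of such blocks of size $m$, counted over $\mathbb{C}$.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllll}
\hline
Spectrum & Blocks & $J_N$ & Samples for error $\varepsilon$ & Example \\
\hline
$\rho<1$ & & $N$ & $\varepsilon^{-2}$ & stable \\
\hline
$\mu<\rho=1$ & $m=1,\ q=1$ & $\sqrt{N}$ & $\varepsilon^{-4}$ & stable $\oplus$ integrator \\
 & $m=1,\ q=2$ & $\log^2 N$ & $\exp\Theta(\varepsilon^{-1})$ & stable $\oplus$ oscillator \\
 & $m=1,\ q\geq3$ & $\log N$ & $\exp\Theta(\varepsilon^{-2})$ & stable $\oplus$ three integrators \\
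 & $m\geq2$ & $1$ & impossible & stable $\oplus$ double integrator \\
\hline
$\mu=\rho=1$ & $m=1$ & $N^2$ & $\varepsilon^{-1}$ & orthogonal \\
 & $m=2,\ q=1$ & $N$ & $\varepsilon^{-2}$ & point mass on a line \\
 & $m=2,\ q=2$ & $\log N\log\log N$ & $\exp\Theta(\varepsilon^{-2}/\log\frac1\varepsilon)$ & point mass in the plane \\
 & $m=2,\ q\geq3$ & $\log N$ & $\exp\Theta(\varepsilon^{-2})$ & point mass in space \\
 & $m\geq3$ & $1$ & impossible & triple integrator \\
\hline
$\rho>1,\ \mu^2<\rho$ & & $1$ & impossible & stable $\oplus$ explosive \\
$\rho>1,\ \mu^2=\rho$ & & $N$ & $\varepsilon^{-2}$ & \\
$\rho>1,\ \mu^2>\rho$ & & $(\mu^2/\rho)^{2N}$ & $\log\frac1\varepsilon$ & scalar explosive \\
\hline
\end{tabular}
\caption{The optimal model-free error after $N$ transitions is of order $J_N^{-1/2}$. Constants depend on the instance and the confidence level. In the last two rows only, our upper bound assumes that $L$ is \emph{non-resonant}: the products $\lambda_i\lambda_j$, $i \leq j$, of its eigenvalues are distinct.}
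\label{tab:rates}
\end{table}

The source of these rates is a mismatch of scales. The noise in a temporal difference is proportional to $|X_k|$, so it is set by the largest mode. The signal about the coefficient of the smallest mode $y$ is only $y_k^2$. The information about that coefficient is therefore $\sum_k y_k^4/(1+|X_k|^2)$, and $J_N$ is the order of this sum. In several rows the sum is dominated by the rare times at which the largest mode passes near zero.

The lower bound already holds for a single number, the expected discounted return from the initial state. The upper bound is attained by LSTD with weights $1/(1+|X_k|^2)$, which has no tuning parameter. The accompanying confidence set takes a regularizer. It is valid for every choice, and has the optimal diameter for a choice that depends on $L$.

\subsection{Related Work}

The finite-time analyses of temporal difference methods on LQR in~\cite{abbasi19,krauth19,tu18} all assume a stable closed loop. The closest separation result is by Tu and Recht~\cite{tu19}. They show that on stable systems the asymptotic risk of LSTD can exceed that of the plug-in estimator by a factor $n$. Their formula already displays, for that estimator, the effect of large modes on the noise. They leave open a lower bound for general model-free methods on LQR.

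Sun et al.~\cite{sun19} prove an exponential separation for factored MDPs by restricting what a model-free method may observe. Cheikhi and Russo~\cite{cheikhi24} note that this restriction is vacuous on LQR. They argue instead that a value-based method cannot exclude other models with the same class of value functions. Our definition combines their idea with the classical practice of requiring coverage over a large class and measuring length at one instance~\cite{low97}. Related instance-dependent benchmarks for tabular problems appear in~\cite{khamaru20,khamaru22}. The hardness results under linear realizability in~\cite{perdomo22,wang20} concern off-policy data, whereas our data are on-policy.

Least squares for unstable linear systems is well studied~\cite{chan88,lai82,sarkar19,simchowitz18}, and we use the Jordan scaling that is standard there. In econometrics, Hansen~\cite{hansen92} and Chung and Park~\cite{chung07} study regressions whose error variance is driven by an integrated process. The latter show that this can make least squares spurious, and Proposition~\ref{prop:lstd} is a temporal difference version of their observation. Inverse-variance weighting is also an old idea; see~\cite{chamberlain87}, and~\cite{min21} for its use in RL. The orders $\sqrt N$ and $\log^2 N$ are familiar from occupation times of random walks~\cite{darling57} and the winding of planar Brownian motion~\cite{spitzer58}. We are not aware of earlier optimal rates, or impossibility results, for value-based estimation on an unstable LQR.

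\section{Sample Covariance Bounds Without Mixing}
\label{sec:tools}

This section collects three general tools. We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for the operator norm. A positive semidefinite operator $A$ is identified with the form $A(w) = \langle w, Aw\rangle = \norm{w}_A^2$. The constants $c, C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the problem instance but not on time indices.

We write $Y_N = O_P(a_N)$ if $\lim_{K\to\infty}\limsup_N \Pr\{|Y_N| > K a_N\} = 0$. For random forms, $A_N \lesssim_P B_N$ means that the least $K_N \in [0,\infty]$ with $A_N \preccurlyeq K_N B_N$ is $O_P(1)$. The symbol $\asymp_P$ means that this holds in both directions.

The covariances that we meet do not concentrate in general. As in the small-ball method~\cite{koltchinskii15}, we start from a lower bound that holds in one direction with constant probability. The following standard second moment argument supplies it.

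\begin{lem}
\label{lem:second}
Let $(X_k)$ be a Markov chain, and let $F_k \geq 0$ be bounded functions indexed by a finite set of times. Suppose that
\begin{align}
  \sum_k \E F_k(X_k) \geq cJ \:, \qquad \sum_{l \geq k} \E[F_l(X_l) \mid X_k = x] \leq CJ \ \text{ whenever } F_k(x) > 0 \:. \label{eq:second}
\end{align}
Then $Y := \sum_k F_k(X_k)$ satisfies $\Pr\{Y \geq cJ/2\} \geq c/(8C)$.
\end{lem}
\begin{proof}
By the Markov property, $\E Y^2 \leq 2CJ\,\E Y$. The Paley--Zygmund inequality gives $\Pr\{Y \geq \E Y/2\} \geq (\E Y)^2/(4\E Y^2) \geq c/(8C)$.
\end{proof}

The next lemma upgrades such a bound to all directions and to probability close to one.

\begin{lem}
\label{lem:amplify}
Let $A_N$ be random positive semidefinite forms on $\R^d$ with $\norm{A_N} = O_P(1)$, and let $p_0 > 0$. Suppose that for every $j \geq 1$ and $\alpha > 0$ there is a $\theta > 0$ such that the following holds for all large $N$.
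\begin{enumerate}[(a)]
\item $A_N \succcurlyeq B_1 + \dots + B_j$, where the $B_i \succcurlyeq 0$ are adapted to a filtration $(\calG_i)$.
\item Outside a $\calG_{i-1}$-measurable event of probability at most $\alpha$, we have $\Pr\{B_i(w) \geq \theta \mid \calG_{i-1}\} \geq p_0$ for every $\calG_{i-1}$-measurable unit vector $w$.
\end{enumerate}
Then $1/\lambda_{\min}(A_N) = O_P(1)$.
\end{lem}
\begin{proof}
We run $j$ trials. Suppose that $r < d$ of the first $i-1$ trials have succeeded. Let $U$ be the span of $r$ leading eigenvectors of $A := B_1 + \dots + B_{i-1}$, and choose a unit vector $w_i \perp U$ measurably. Trial $i$ succeeds if $B_i(w_i) \geq \theta$. The probability of fewer than $d$ successes is at most $j\alpha + \Pr\{\mathrm{Bin}(j,p_0) < d\}$. This is as small as we wish if we choose $j$ and then $\alpha$.

We claim that on $\{\norm{A_N} \leq K\}$, after $r$ successes, the $r$-th largest eigenvalue of the partial sum is at least some $a_r = a_r(\theta,K) > 0$. Put $a_0 = \infty$. Assume the claim for $r$, and suppose that trial $i$ succeeds. For $w = u + tw_i$ with $u \in U$,
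\begin{align*}
  |u|^2 \leq A(w)/a_r \:, \qquad \theta t^2 \leq B_i(tw_i) \leq 2B_i(w) + 2K|u|^2 \:.
\end{align*}
Hence $|w|^2 \leq \big(\frac{1}{a_r} + \frac{2}{\theta} + \frac{2K}{\theta a_r}\big)(A+B_i)(w)$ on a subspace of dimension $r+1$. This proves the claim. The lemma follows by taking $K$ large and $r = d$.
\end{proof}

Finally, we need a self-normalized bound that uses only second moments. It rests on the recursion of Lai and Wei~\cite{lai82}.

\begin{lem}
\label{lem:selfnorm}
Let $\phi_k \in \R^d$ be $\F_k$-measurable. Let $\xi_k$ be $\F_{k+1}$-measurable with $\E[\xi_k|\F_k] = 0$ and $\E[\xi_k^2|\F_k] \leq v$. For a fixed $\Gamma \succ 0$, put
\begin{align*}
  S_N = \sum_{k<N}\phi_k\xi_k \:, \quad A_N = \Gamma + \sum_{k<N}\phi_k\phi_k^\T \:, \quad \chi_N = 1 + \log\frac{\det A_N}{\det\Gamma} \:.
\end{align*}
Then $\Pr\{\norm{S_N}_{A_N^{-1}} > \chi_N\sqrt{v/\delta}\} \leq \delta$.
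\end{lem}
\begin{proof}
Let $Z_k = \norm{S_k}^2_{A_k^{-1}}$. The matrix $A_{k+1} \succcurlyeq A_k$ is $\F_k$-measurable, and
\[
\phi_k^\T A_{k+1}^{-1}\phi_k = 1 - \det A_k/\det A_{k+1} \leq \chi_{k+1}-\chi_k \:.
\]
Thus $\E[Z_{k+1}|\F_k] \leq Z_k + v(\chi_{k+1}-\chi_k)$. Dividing by $\chi_{k+1}^2 \geq \chi_k^2$ and summing,
\begin{align*}
  \E[Z_N/\chi_N^2] \leq v\,\E\sum_{k<N}\frac{\chi_{k+1}-\chi_k}{\chi_{k+1}^2} \leq v\int_1^\infty \frac{dt}{t^2} = v \:.
\end{align*}
Markov's inequality finishes the proof.
\end{proof}

\section{Weighted Covariances of Linear Dynamical Systems}
\label{sec:lds}

Along the trajectory~\eqref{eq:lti}, define two quadratic forms on symmetric matrices $D$:
\begin{align}
  \calI_N(D) := \sum_{k<N}\frac{(X_k^\T D X_k)^2}{1+|X_k|^2} \:, \qquad \Ibar_N(D) := \sum_{k<N}\frac{(X_k^\T D X_k)^2}{1+|LX_k|^2} \:. \label{eq:info}
\end{align}
Note that $\calI_N \lesssim \Ibar_N$. The first form will control our estimator, and the second will limit every estimator. This section proves the following theorem.

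\begin{thm}
\label{thm:info}
Let $L$ be a real square matrix, and let $J_N$ be as in Table~\ref{tab:rates}.
\begin{enumerate}[(i)]
\item There is a fixed non-zero $D \succcurlyeq 0$ with $\Ibar_N(D) = O_P(J_N)$.
\item Suppose that $J_N \to \infty$, and that $L$ is non-resonant if $\rho > 1$. Then there are deterministic forms $\Gamma_N$ with $\Gamma_N(D) \gtrsim J_N\norm{D}_F^2$ and $\calI_N \asymp_P \Gamma_N$.
\end{enumerate}
\end{thm}

\subsection{Growth of the coordinates}

Until Section~\ref{sec:explosive} we assume $\rho \leq 1$. A change of basis alters the norms in the theorem by bounded factors. We may therefore take $L$ in real Jordan form, with noise $\mathcal{N}(0,\Omega)$ for some $\Omega \succ 0$.

A complex Jordan block with $|\lambda| = 1$ acts by $x_1 \mapsto \lambda x_1$ and $x_\ell \mapsto \lambda x_\ell + x_{\ell-1}$. We say that the real coordinates making up $x_\ell$ have \emph{level} $\ell$. Coordinates of stable blocks have level $0$. Let $\Lambda_k$ be the diagonal matrix with entry $1$ at level $0$ and $k^{\ell-1/2}$ at level $\ell \geq 1$. Put $t_k := \norm{\Lambda_k}$. Since $L$ is invertible on its non-stable part, $|Lx|$ is at least a constant times the norm of the coordinates of positive level.

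\begin{prop}
\label{prop:scales}
For $1 \leq k_0 \leq k$,
\begin{align*}
  \sum_{j<k} L^j\Omega(L^j)^\T \asymp \Lambda_k^2 \:, \qquad \norm{\Lambda_k^{-1}L^k\Lambda_{k_0}} \lesssim \sqrt{k_0/k} \:.
\end{align*}
\end{prop}
\begin{proof}
Since $\Omega \asymp I$, we may take $\Omega = I$ and treat each block separately. Both claims are clear for stable blocks. Unitary changes of basis that preserve levels reduce any other block to complex blocks $\lambda(I+\mathsf{N})$, where $\mathsf{N}$ is the shift. The scalar $\lambda$ plays no role, so let $\lambda = 1$. Then $(L^j)_{\ell i} = \binom{j}{\ell-i}$.

By Riemann sums, the $(\ell,\ell')$ entry of $\Lambda_k^{-1}\sum_{j<k}L^j(L^j)^\T\Lambda_k^{-1}$ tends to $\int_0^1 \frac{t^{\ell-1}t^{\ell'-1}}{(\ell-1)!(\ell'-1)!}\,dt$. The limit is positive definite, and so is every term of the sequence. This gives the first claim. The $(\ell,i)$ entry of $\Lambda_k^{-1}L^k\Lambda_{k_0}$ is at most $(k_0/k)^{i-1/2}$, which gives the second.
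\end{proof}

Call a state $x$ \emph{$T$-small} if $|\Lambda_k^{-1}L^kx| \leq 1$ for all $k \geq T$. Given the initial state, and for $1 \leq k \leq k' \leq 2k$, the vector $\Lambda_{k'}^{-1}X_k$ is Gaussian with covariance $\asymp I$. We record three consequences.
\begin{enumerate}
\item[(G1)] From any initial state, every subvector of $\Lambda_{k'}^{-1}X_k$ has density at most $C$. From $X_0 = 0$, the density is at most $Ce^{-c|\cdot|^2}$.
\item[(G2)] From a $T$-small initial state, and for $k \geq T$, the density of $\Lambda_{k'}^{-1}X_k$ is at least $c$ on the ball of radius two.
\item[(G3)] From $X_0 = 0$, and for $k_0 \leq T$, we have $\Pr\{X_{k_0} \text{ is not $T$-small}\} \lesssim k_0/T$.
\end{enumerate}
The last one follows from Proposition~\ref{prop:scales} and Chebyshev's inequality.

When $J_N \to \infty$, at most two levels occur. There is \emph{one level} if $\rho < 1$, or if $\mu = 1$ and $m = 1$. In that case $J_N = Nt_N^2$. Otherwise we write $x = (y,z)$, where $y$ is the lower level, of scale $s_k$, and $z \in \R^q$ is the upper level. There are two types:
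\begin{align*}
  \text{Type I } (\mu<1,\ m=1)&: \quad s_k = 1 \:, \quad t_k = k^{1/2} \:; \\
  \text{Type II } (\mu=1,\ m=2)&: \quad s_k = k^{1/2} \:, \quad t_k = k^{3/2} \:.
\end{align*}
In both types $s_k^4/t_k^2 = 1/k$. We put $g_k := y_k/s_k$ and $h_k := z_k/t_k$. The number $q$ enters through the integral
\begin{align}
  \int_{h \in \R^q,\, |h| \leq 1}\frac{dh}{a^2+|h|^2} \asymp \kappa(a) := \begin{cases} 1/a & q = 1 \:,\\ \log(e/a) & q = 2 \:,\\ 1 & q \geq 3 \:,\end{cases} \qquad 0 < a \leq 1 \:. \label{eq:kappa}
\end{align}

\subsection{Upper bounds}

We first show that a planar upper level of Type II rarely comes near zero.

\begin{lem}
\label{lem:avoid}
In Type II with $q = 2$, for $0 < a \leq 1$ and integers $T \geq 1/a$,
\[
\Pr\Big\{\min_{T \leq k < 2T}|z_k| \leq aT^{3/2}\Big\} \lesssim a^{1/3} \:.
\]
\end{lem}
\begin{proof}
We have $z_{k+1} = Oz_k + By_k + w_k$, where $O$ is orthogonal, $B$ is a fixed matrix and $w_k$ is noise. Hence $|z_{k+1}| - |z_k|$ has $L^4$ norm $\lesssim \sqrt T$ for $k < 2T$. Split $[T,2T)$ into at most $2/a$ intervals of length at most $2aT$.

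Suppose that $|z_k| \leq aT^{3/2}$ somewhere in a given interval. Then either $|z| \leq 2a^{2/3}T^{3/2}$ at its left endpoint, or the total variation of $|z_k|$ over the interval is at least $a^{2/3}T^{3/2}$. The first event has probability $\lesssim a^{4/3}$ by (G1). So does the second, by Markov's inequality, because the variation has $L^4$ norm $\lesssim aT^{3/2}$. Now sum over the intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}(i) for $\rho \leq 1$]
\emph{One level.} Take $D = I$. The $k$-th term of $\Ibar_N(I)$ is at most $|X_k|^4$ if $\rho < 1$, and is $\lesssim |X_k|^2$ if $\mu = 1$. Hence $\E\Ibar_N(I) \lesssim J_N$.

\emph{Type I.} Take $x^\T Dx = |y|^2$. The $k$-th term is $\lesssim k^{-1}|g_k|^4/(k^{-1}+|h_k|^2)$. By (G1) and~\eqref{eq:kappa}, its mean is $\lesssim \kappa(k^{-1/2})/k$. These means sum to $O(J_N)$.

\emph{Type II.} Take the same $D$. Since $|Lx| \gtrsim |x|$, the $k$-th term is at most a constant times
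\begin{align}
  \frac1k\cdot\frac{|g_k|^4}{k^{-2}|g_k|^2+|h_k|^2} \leq \frac1k\cdot\frac{|g_k|^2+|g_k|^4}{k^{-2}+|h_k|^2} \:. \label{eq:typeII}
\end{align}
The mean is $\lesssim \kappa(1/k)/k$, which sums to $O(J_N)$ if $q \neq 2$.

For $q = 2$ this mean is too large, and we truncate. Apply Lemma~\ref{lem:avoid} with $a = (\log N)^{-6}$ to all powers of two $T \in [1/a,N]$. With probability $1 - O(1/\log N)$, we get $|h_k| \geq a/3$ for all $2/a \leq k < N$. On this event, $k^{-2}+|h_k|^2 \gtrsim a^2+|h_k|^2$ for all $1 \leq k < N$. With $k^{-2}$ replaced by $a^2$, the right side of~\eqref{eq:typeII} has mean $\lesssim \kappa(a)/k$. These means sum to $O(\log N\log\log N)$.

\emph{The case $\mu < 1$, $m \geq 2$.} Let $y$ and $z$ be single coordinates of levels $0$ and $2$, and take $x^\T Dx = y^2$. The density of $z_k$ is $\lesssim k^{-3/2}$. By H\"older's inequality,
\begin{align}
  \E\frac{y_k^4}{1+z_k^2} \leq (\E y_k^{20})^{1/5}\big(\E(1+z_k^2)^{-5/4}\big)^{4/5} \lesssim k^{-6/5} \:. \label{eq:holder}
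\end{align}
Thus $\E\Ibar_\infty(D) < \infty$.

\emph{The case $\mu = 1$, $m \geq 3$.} Let $y,z,z'$ be single coordinates of levels $1,2,3$, and take $x^\T Dx = y^2$. The joint density of $(z_k,z_k')$ is $\lesssim k^{-4}$, and $(1+z^2+z'^2)^{-5/4}$ is integrable on the plane. As in~\eqref{eq:holder}, the $k$-th term has mean $\lesssim k^2\cdot k^{-16/5} = k^{-6/5}$, which is again summable.
\end{proof}

\subsection{Lower bounds}

We apply Lemma~\ref{lem:amplify} to consecutive blocks of the trajectory, of lengths $T_1,\dots,T_j$. Block $i$ starts from the state at time $T_1+\dots+T_{i-1}$, and $\calG_i$ is generated by the trajectory up to the end of block $i$. In a block of length $T$ we use only the times in $[T^-,T]$, counted from its start. We need two schedules:
\begin{align*}
  \text{geometric:}&\quad T_i = \lfloor NK^{i-j}/2\rfloor \:, \quad T^- = T/2 \:; \\
  \text{logarithmic:}&\quad T_i = \lfloor N^{3^{i-j}}/2\rfloor \:, \quad T^- = \sqrt T \:.
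\end{align*}
For large $K$ and $N$, the blocks end before time $N$. By (G3), the probability that block $i$ does not start from a $T_i^-$-small state is $O(1/K)$ in the first schedule and $o(1)$ in the second. It can thus be made smaller than any $\alpha$. Moreover $T_i \geq \theta N$ in the first schedule and $\log T_i \geq \theta\log N$ in the second, with $\theta > 0$ independent of $N$.

By the Markov property, it therefore suffices to treat one direction in one block, uniformly over $T^-$-small initial states. We begin with the information supplied by typical states.

\begin{lem}
\label{lem:bulk}
Let $G_N(D) := Nt_N^{-2}\norm{\Lambda_ND\Lambda_N}_F^2$. Then $G_N \lesssim_P \calI_N$.
\end{lem}
\begin{proof}
Let $A_N(D) = t_N^{-2}\sum_{k<N}(X_k^\T DX_k)^2\ind\{|X_k| \leq t_N\}$, so that $A_N \preccurlyeq 2\calI_N$. In coordinates that are orthonormal for $G_N$, the trace of $A_N$ is at most $N^{-1}\sum_{k<N}|\Lambda_N^{-1}X_k|^4 = O_P(1)$.

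Consider a block of length $T \leq N$ from a $T/2$-small state, and scale $D$ so that $\norm{\Lambda_TD\Lambda_T}_F = 1$. The function $F(x) = (x^\T Dx)^2\ind\{|\Lambda_T^{-1}x| \leq 1\}$ is at most one and vanishes for $|x| > t_N$. By compactness,
\begin{align}
  \int_{|g| \leq 1}(g^\T Eg)^2\,dg \geq c \quad\text{for all symmetric $E$ with } \norm{E}_F = 1 \:. \label{eq:compact}
\end{align}
So (G2) gives $\E F(X_k) \geq c$ for $k \in [T/2,T]$. By Lemma~\ref{lem:second}, $\sum_kF(X_k) \gtrsim T$ with probability bounded below. Apply Lemma~\ref{lem:amplify} with the geometric schedule.
\end{proof}

When there are two levels,
\begin{align}
  G_N(D) = \norm{D_{yy}}_F^2 + 2Ns_N^2\norm{D_{yz}}_F^2 + Nt_N^2\norm{D_{zz}}_F^2 \:. \label{eq:G}
\end{align}
This does not grow in the directions $D_{yy}$, which are the ones that determine the rate.

\begin{lem}
\label{lem:weak}
In Types I and II, the restriction of $\calI_N$ to matrices supported on the $yy$ block satisfies $\calI_N \asymp_P J_N\norm{\cdot}_F^2$.
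\end{lem}
\begin{proof}
The upper bound follows from the proof of part (i), since $(y^\T Dy)^2 \leq \norm{D}_F^2|y|^4$. For the lower bound we apply Lemma~\ref{lem:amplify} to $\calI_N/J_N$. We use the geometric schedule if $q = 1$ and the logarithmic one if $q \geq 2$. In both cases $J_{T_i}/J_N$ is bounded below as $N \to \infty$.

Fix $D$ with $\norm{D}_F = 1$, a large $T$, and a $T^-$-small initial state. It suffices to find functions $F_k(x) \lesssim (y^\T Dy)^2/(1+|x|^2)$, for $k \in [T^-,T]$, that satisfy~\eqref{eq:second} with $J = J_T$.

\emph{Type I.} Let $F_k(x) = (y^\T Dy)^2\ind\{|y| \leq 1\}/(1+|z|^2)$. By (G2), \eqref{eq:kappa} and~\eqref{eq:compact}, $\E F_k(X_k) \gtrsim \kappa(k^{-1/2})/k$. The sum over $[T^-,T]$ is $\gtrsim J_T$. Also $F_k \leq 1$, and (G1) gives $\E[F_{k+i}(X_{k+i})|X_k] \lesssim \kappa(i^{-1/2})/i$ for $i \geq 1$. The sum over $i \leq T$ is $\lesssim J_T$.

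\emph{Type II, $q \geq 2$.} Let $a = (\log T)^{-1/2}$, so that $J_T \asymp \kappa(a)\log T$. With $g = y/s_k$ and $h = z/t_k$, let
\begin{align*}
  F_k(x) = \frac1k\cdot\frac{(g^\T Dg)^2\ind\{|g| \leq 1\}}{a^2+|h|^2} \:.
\end{align*}
Since $k \geq 1/a$, we have $1+|x|^2 \lesssim k^3(a^2+|h|^2)$ on the support. So $F_k$ obeys the required pointwise bound. By (G2), $\E F_k(X_k) \gtrsim \kappa(a)/k$, which sums to $\gtrsim J_T$.

For the second condition, the terms with $k \leq l < 2k$ are each at most $1/(la^2)$, and contribute $O(\log T)$. For $l \geq 2k$, (G1) gives $\E[F_l(X_l)|X_k] \lesssim \kappa(a)/l$. These terms contribute $O(J_T)$.

\emph{Type II, $q = 1$.} Here the information comes from the zero crossings of $z$. The block of size two has a real eigenvalue $\lambda = \pm1$. Let $y^{(1)}$ be its lower coordinate. By~\eqref{eq:compact}, there is a $\beta > 0$, independent of $D$, such that
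\[
\mathcal{S} := \{g : |g| \leq 1,\ |g^{(1)}| \geq \beta,\ |g^\T Dg| \geq \beta\}
\]
has volume at least $\beta$. Let $F_k(x) = T\cdot\ind\{y/\sqrt T \in \mathcal{S},\ |z| \leq \sqrt T\}$. On the support, $(y^\T Dy)^2/(1+|x|^2) \geq \beta^2T/3$, as required. By (G2), $X_k$ lies in the support with probability $\gtrsim 1/T$. Hence $\sum_k\E F_k(X_k) \gtrsim T = J_T$.

Now suppose that $X_k = (y,z)$ is in the support. Then $z_{k+i}$ is Gaussian with mean $\lambda^iz + i\lambda^{i-1}y^{(1)}$ and variance $\asymp i^3$. For $i \geq 4/\beta$, the mean is at distance at least $i\beta\sqrt T/2$ from $[-\sqrt T,\sqrt T]$. Therefore
\begin{align*}
  \Pr\{|z_{k+i}| \leq \sqrt T \mid X_k\} \lesssim \sqrt T\,i^{-3/2}e^{-cT/i} \lesssim 1/T \:.
\end{align*}
The expected number of visits to the support in the next $T$ steps is thus $O(1)$. This is the second condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}(ii) for $\rho \leq 1$]
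With one level, take $\Gamma_N = G_N = J_N\norm{\cdot}_F^2$. Lemma~\ref{lem:bulk} gives the lower bound, and $\calI_N(D) \leq \norm{D}_F^2\sum_{k<N}|X_k|^2$ gives the upper bound.

With two levels, take $\Gamma_N(D) = G_N(D) + J_N\norm{D_{yy}}_F^2$. Since $J_N \lesssim N$, \eqref{eq:G} shows that $\Gamma_N(D) \gtrsim J_N\norm{D}_F^2$. Write $D = D^0 + D^1$, where $D^0$ is the $yy$ block. Uniformly in $D$,
\begin{align*}
  \calI_N(D^1) \lesssim \norm{D_{yz}}_F^2\sum_{k<N}|y_k|^2 + \norm{D_{zz}}_F^2\sum_{k<N}|z_k|^2 \lesssim_P G_N(D) \lesssim_P \calI_N(D) \:.
\end{align*}
Lemma~\ref{lem:weak} now gives
\begin{align*}
  J_N\norm{D_{yy}}_F^2 \lesssim_P \calI_N(D^0) \leq 2\calI_N(D) + 2\calI_N(D^1) \lesssim_P \calI_N(D) \:,
\end{align*}
so $\Gamma_N \lesssim_P \calI_N$. Conversely, $\calI_N(D) \leq 2\calI_N(D^0) + 2\calI_N(D^1) \lesssim_P \Gamma_N(D)$.
\end{proof}

\subsection{Explosive systems}
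\label{sec:explosive}

\begin{proof}[Proof of Theorem~\ref{thm:info} for $\rho > 1$]
All estimates in this proof hold almost surely, with random constants. For an eigenvalue $\lambda$, let $\psi_\lambda \neq 0$ be a complex linear functional with $\psi_\lambda(Lx) = \lambda\psi_\lambda(x)$. If $|\lambda| > 1$, then $\lambda^{-k}\psi_\lambda(X_k) = \sum_{j<k}\lambda^{-j-1}\psi_\lambda(W_j)$ converges to a non-zero limit. If $|\lambda| \leq 1$, then $|\psi_\lambda(X_k)| = O(k)$ by the law of large numbers. In particular $1+|LX_k|^2 \gtrsim \rho^{2k}$.

For (i), take $x^\T Dx = |\psi_\lambda(x)|^2$ with $|\lambda| = \mu$. The $k$-th term of $\Ibar_N(D)$ is $O((\mu^2/\rho)^{2k})$ if $\mu > 1$, and $O(k^4\rho^{-2k})$ otherwise. In either case the sum is $O(J_N)$.

For (ii), the eigenvalues are distinct and $\mu > 1$, so $1+|X_k|^2 \asymp \rho^{2k}$. Index the pairs $i \leq j$ by $a$, and expand $x^\T Dx = \sum_ad_a\psi_{\lambda_i}(x)\psi_{\lambda_j}(x)$. Then $\sum_a|d_a|^2 \asymp \norm{D}_F^2$, and
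\begin{align*}
  \calI_N(D) \asymp \sum_{k<N}\Big|\sum_ad_a\zeta_{a,k}\tau_a^k\Big|^2 \:, \qquad \tau_a := \lambda_i\lambda_j/\rho \:,
\end{align*}
where $\zeta_{a,k} \to \zeta_a \neq 0$. The $\tau_a$ are distinct, and $|\tau_a| \geq \mu^2/\rho \geq 1$. Put $b_a = \sum_{k<N}|\tau_a|^{2k} \gtrsim J_N$, and consider the unit vectors $f_a = b_a^{-1/2}(\tau_a^k)_{k<N}$.

If $|\tau_a| = 1$, summing a geometric series shows that $f_a$ has inner product $O(N^{-1/2})$ with every other $f_{a'}$. The remaining vectors, read backwards and multiplied by a phase, converge in $\ell^2$ to non-zero multiples of the linearly independent sequences $(\tau_a^{-k})_{k \geq 0}$. So the Gram matrix of the $f_a$ is $\asymp I$ for large $N$.

Multiplying the entries of $f_a$ by $\zeta_{a,k}/\zeta_a$ changes it by $o(1)$ in norm, because $b_a \to \infty$. Hence $\calI_N(D) \asymp \sum_ab_a|d_a|^2 =: \Gamma_N(D)$ for large $N$.
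\end{proof}

\section{Model-Free Policy Evaluation}
\label{sec:main}

Fix a discount factor $\gamma \in (0,1)$ and a reward $r(x) = -x^\T Mx$ with $M \succ 0$. For LQR under the policy $u = Kx$, we have $L = A+BK$ and $M = Q+K^\T RK$. Put $\eta := \gamma/(1-\gamma)$ and $V_H(x) := -x^\T Hx - \eta\Tr(H)$. If $\gamma\rho^2 < 1$, the operator $\calL(H) := H - \gamma L^\T HL$ is invertible, and the value function of~\eqref{eq:lti} is $V_P$ with $P = \calL^{-1}(M)$. The temporal difference of a symmetric matrix $H$ is
\begin{align*}
  \TD_k(H) &:= r(X_k) + \gamma V_H(X_{k+1}) - V_H(X_k) \\
  &\phantom{:}= X_k^\T(H-M)X_k + \gamma\Tr(H) - \gamma X_{k+1}^\T HX_{k+1} \:.
\end{align*}

Let $\calM(v)$ be the class of Markov kernels $p$ on $\R^n$ whose value function is $V_{P_p}$ for some symmetric $P_p$, and which satisfy
\[
\E[\TD_k(P_p)^2 \mid X_k = x] \leq v(1+|x|^2) \:.
\]
The system~\eqref{eq:lti} belongs to $\calM(v)$ for large $v$. All chains start at zero. A set $\calC_N$ computed from $X_0,\dots,X_N$ is a \emph{model-free confidence set} of level $1-\delta$ if, under every $p \in \calM(v)$, it contains $P_p$ with probability at least $1-\delta$. Data-dependent guarantees for LSTD, such as that of Lazaric et al.~\cite{lazaric12} for bounded features, have this character: they assume nothing about the form of the dynamics.

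The \emph{normalized LSTD} estimator $\widehat P_N$ is a solution $H$ of the linear equations
\begin{align}
  S_N(H) := \sum_{k<N}\frac{X_kX_k^\T}{1+|X_k|^2}\,\TD_k(H) = 0 \:, \label{eq:nlstd}
\end{align}
and is zero if there is no solution. Ordinary LSTD has $X_kX_k^\T + \eta I$ in place of the fraction. For a deterministic positive definite form $\Gamma$, we define
\begin{align}
  \calC_N(\Gamma) := \Big\{H : \norm{S_N(H)}_{(\Gamma+\calI_N)^{-1}} \leq \chi_N\sqrt{v/\delta}\Big\} \:, \qquad \chi_N := 1 + \log\frac{\det(\Gamma+\calI_N)}{\det\Gamma} \:. \label{eq:conf}
\end{align}
We can now state the main result. Below, $\Pr$ is the law of~\eqref{eq:lti} and $\Pr_p$ is the law of the chain with kernel $p$.

\begin{thm}
\label{thm:main}
Suppose that $\gamma\rho^2 < 1$, and let $J_N$ be as in Table~\ref{tab:rates}. There are $v_0, c > 0$, depending on $(L,M,\gamma)$, such that the following hold for every $v \geq v_0$.
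\begin{enumerate}[(a)]
\item \emph{Lower bound.} For every large $N$ there is a $p \in \calM(v)$ with Gaussian transitions such that
\[
\Tr(P_p) - \Tr(P) \geq cJ_N^{-1/2} \:,
\]
while the laws of $(X_0,\dots,X_N)$ under $\Pr$ and $\Pr_p$ are within $0.1$ in total variation. Consequently, every model-free confidence set of level $0.9$ contains both $P$ and $P_p$ with $\Pr$-probability at least $0.7$.
\item \emph{Impossibility.} If $J_N = 1$, there is a $p \in \calM(v)$ with $\Tr(P_p) > \Tr(P)$ and $\Pr \ll \Pr_p$ on infinite trajectories. Any estimator that is consistent under $p$ converges to the wrong value function on the LQR instance.
\item \emph{Upper bound.} For every $\Gamma$, the set $\calC_N(\Gamma)$ is a model-free confidence set of level $1-\delta$. Suppose that $J_N \to \infty$, and that $L$ is non-resonant if $\rho > 1$. Then under $\Pr$, with $\Gamma_N$ from Theorem~\ref{thm:info},
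\[
\norm{\widehat P_N - P}_F = O_P(J_N^{-1/2}) \:, \qquad \diam\calC_N(\Gamma_N) = O_P(J_N^{-1/2}) \:.
\]
If $\rho \leq 1$ and $J_N$ is a positive power of $N$, then also $\diam\calC_N(\mathrm{Id}) = O_P(J_N^{-1/2}\log N)$.
\end{enumerate}
\end{thm}

Since $V_P(0) = -\eta\Tr(P)$, parts (a) and (b) apply to the expected return of the policy. They allow the method to know $M$ and to observe the full state. The competing chain can be very close to the linear one. If $L$ is invertible, it can be taken of the form $X_{k+1} = s(X_k)(LX_k+W_k)$, with a scalar gain $s$ uniformly close to one.

For comparison, we recall Theorem~2.1 of Simchowitz et al.~\cite{simchowitz18} with block length one. Let $\rho \leq 1$, $\delta < 1/2$, and $b_N = n\log(n/\delta) + \log\det\sum_{j<N}L^j(L^j)^\T$. There is a universal $C$ such that, if $N \geq Cb_N$, the least-squares estimate $\widehat L$ satisfies
\begin{align}
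  \norm{\widehat L - L} \leq C\sqrt{b_N/N} \quad\text{with probability at least } 1-\delta \:. \label{eq:ols}
\end{align}
Here $b_N = O(\log N)$, and $P$ depends smoothly on $L$. So the plug-in estimator has error $O_P(\sqrt{\log N/N})$ in every row of Table~\ref{tab:rates} with $\rho \leq 1$, including the two where model-free evaluation is impossible.

We now prove Theorem~\ref{thm:main}.

\subsection{The lower bound}

The competing chain hides an extra cost in its transitions. The next lemma shows that this is hard to detect when the state is large.

\begin{lem}
\label{lem:kernel}
Let $H \succcurlyeq \lambda I \succ 0$, $f \in \R^n$ and $b \geq 0$, and put $a = f^\T Hf + \Tr(H)$. There is a non-degenerate Gaussian law $\nu$, measurable in $(f,b)$, such that for $Y \sim \nu$,
\begin{gather*}
  \E[Y^\T HY] = a+b \:, \qquad \mathrm{Var}(Y^\T HY) \leq 8\norm{H}(a+b) \:, \\
  \KL(\mathcal{N}(f,I)\,\|\,\nu) \leq \frac{3b^2}{\lambda^2(1+|f|^2)} \:.
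\end{gather*}
\end{lem}
\begin{proof}
We take $\nu = \mathcal{N}(f',s^2I)$ with $1 \leq s^2 \leq 2$ and $f'^\T Hf' + s^2\Tr(H) = a+b$. The variance is then $4s^2|Hf'|^2 + 2s^4\norm{H}_F^2 \leq 8\norm{H}(a+b)$. Since $a \geq \lambda(n+|f|^2)$, it remains to bound the divergence by $3b^2/(\lambda a)$.

If $b \leq a$, let $s^2 = 1+b/a$ and $f' = sf$. Differentiation shows that $s^{-2}-1+2\log s \leq 2(s-1)^2$ for $s \geq 1$. Also $s-1 \leq b/(2a)$. The divergence is
\begin{align*}
  \frac n2(s^{-2}-1+2\log s) + \frac{(s-1)^2|f|^2}{2s^2} \leq (s-1)^2(n+|f|^2) \leq \frac{b^2}{4\lambda a} \:.
\end{align*}
If $b > a$, let $s = 1$, and let $f'$ be the positive multiple of the first basis vector with $f'^\T Hf' = f^\T Hf + b$. The divergence is $|f-f'|^2/2 \leq |f|^2+|f'|^2 \leq (2a+b)/\lambda \leq 3b^2/(\lambda a)$.
\end{proof}

Theorem~\ref{thm:info} controls the information in probability and not in expectation. We therefore use a stopped form of Pinsker's inequality. The second assertion below is a case of the Kabanov--Liptser--Shiryaev criterion~\cite{kabanov77}.

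\begin{lem}
\label{lem:change}
Let $\Pr$ and $\Q$ be laws of a process with the same initial distribution. Let $\KL_k$ be the divergence $\KL(\Pr\,\|\,\Q)$ between their conditional laws of step $k+1$ given the past. For every $t > 0$, the laws up to time $N$ are within
\[
\Pr\Big\{\sum_{k<N}\KL_k > t\Big\} + \sqrt{t/2}
\]
in total variation. If $\sum_k\KL_k < \infty$ holds $\Pr$-almost surely, then $\Pr \ll \Q$.
\end{lem}
\begin{proof}
Let $\Q_t$ follow $\Q$ at step $k+1$ if $\sum_{i \leq k}\KL_i \leq t$, and follow $\Pr$ otherwise. By the chain rule, $\KL(\Pr\,\|\,\Q_t) \leq t$. The laws $\Q_t$ and $\Q$ up to time $N$ agree on $\mathcal{E}_t = \{\sum_{k<N}\KL_k \leq t\}$. For any event $\mathcal{A}$ determined by time $N$, Pinsker's inequality gives
\[
\Pr(\mathcal{A}) \leq \Pr(\mathcal{E}_t^c) + \Q_t(\mathcal{A}\cap\mathcal{E}_t) + \sqrt{t/2} \leq \Pr(\mathcal{E}_t^c) + \Q(\mathcal{A}) + \sqrt{t/2} \:.
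\]
Now take $N = \infty$. Finite divergence gives $\Pr \ll \Q_t$, so $\Q(\mathcal{A}) = 0$ implies $\Pr(\mathcal{A}\cap\mathcal{E}_t) = 0$. Let $t \to \infty$.
\end{proof}

\begin{prop}
\label{prop:alt}
Let $\gamma\rho^2 < 1$, let $D \succcurlyeq 0$ have trace one, and let $0 \leq \varepsilon \leq 1$. There is a $p \in \calM(v_0)$, with $v_0$ depending only on $(L,M,\gamma)$, such that $P_p = P + \varepsilon\calL^{-1}(D) \succcurlyeq P + \varepsilon D$ and, for $\Q = \Pr_p$,
\begin{align}
  \sum_{k<N}\KL_k \leq \frac{3\varepsilon^2}{\gamma^2\lambda_{\min}^2(M)}\,\Ibar_N(D) \:. \label{eq:kl}
\end{align}
\end{prop}
\begin{proof}
Let $H = P + \varepsilon\calL^{-1}(D)$. Since $\calL^{-1}(D) = \sum_j\gamma^j(L^j)^\T DL^j$, we have $H \succcurlyeq P+\varepsilon D \succcurlyeq M$. Define $p(\cdot|x)$ by Lemma~\ref{lem:kernel} with $f = Lx$ and $b = \varepsilon x^\T Dx/\gamma$. This gives~\eqref{eq:kl}. Because $\calL(H) = M+\varepsilon D$,
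\begin{align}
  \gamma\,\E_p[X_{k+1}^\T HX_{k+1} \mid X_k = x] = x^\T(H-M)x + \gamma\Tr(H) \:. \label{eq:bellman}
\end{align}
This is Bellman's equation for $V_H$ under $p$.

Choose $\alpha \in (0,1)$ with $M \succcurlyeq \alpha H$. From any initial state, \eqref{eq:bellman} shows that $a_k = \gamma^k\E_p[X_k^\T HX_k]$ satisfies $a_{k+1} \leq (1-\alpha)a_k + \gamma^{k+1}\Tr(H)$. Thus $a_k \to 0$, and iterating Bellman's equation shows that $V_H$ is the value function. Finally, the variance bound in Lemma~\ref{lem:kernel} gives
\[
\E_p[\TD_k(H)^2 \mid X_k = x] \leq 8\gamma^2\norm{H}\big(x^\T L^\T HLx + \Tr(H) + |x|^2/\gamma\big) \leq v_0(1+|x|^2) \:. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Take $D$ from Theorem~\ref{thm:info}(i), scaled to have trace one. Choose $K$ so that $\Pr\{\Ibar_N(D) > KJ_N\} \leq 0.05$ for large $N$. Apply Proposition~\ref{prop:alt} with $\varepsilon = cJ_N^{-1/2}$, where $c \leq 1$ satisfies $3c^2K/(\gamma\lambda_{\min}(M))^2 \leq 0.005$. Lemma~\ref{lem:change} with $t = 0.005$ bounds the total variation by $0.1$. Under $\Pr$, a confidence set of level $0.9$ then misses $P$ with probability at most $0.1$, and misses $P_p$ with probability at most $0.2$. This proves (a).

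If $J_N = 1$, the increasing sequence $\Ibar_N(D)$ is tight, so its limit is finite almost surely. Part (b) follows from~\eqref{eq:kl} and Lemma~\ref{lem:change}, for any $\varepsilon \in (0,1]$. Convergence in $\Pr_p$-probability implies convergence in $\Pr$-probability when $\Pr \ll \Pr_p$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $\sigma_k^2 = 1+|X_k|^2$ and $\phi_k = X_kX_k^\T/\sigma_k$, so that $\calI_N = \sum_{k<N}\phi_k\otimes\phi_k$. Under $p \in \calM(v)$, Bellman's equation makes $\xi_k = \TD_k(P_p)/\sigma_k$ a martingale difference sequence. Its conditional variance is at most $v$. Lemma~\ref{lem:selfnorm} shows that $\calC_N(\Gamma)$ has level $1-\delta$.

Now work under $\Pr$. Substituting~\eqref{eq:lti} gives
\begin{align}
\begin{aligned}
  \TD_k(H) &= X_k^\T\calL(H-P)X_k - \gamma\Delta_k(H) \:, \\
  \Delta_k(H) &:= 2W_k^\T HLX_k + W_k^\T HW_k - \Tr(H) \:.
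\end{aligned} \label{eq:td}
\end{align}
Hence $S_N(H) = \calI_N\calL(H-P) - \gamma R_N(H)$, where $R_N(H) = \sum_{k<N}\phi_k\Delta_k(H)/\sigma_k$ is linear in $H$.

The variable $\Delta_k(H)$ has conditional mean zero and conditional variance $4|HLX_k|^2 + 2\norm{H}_F^2 \lesssim \sigma_k^2\norm{H}_F^2$. Write $\norm{\cdot}_*$ for the norm in~\eqref{eq:conf}. Applying Lemma~\ref{lem:selfnorm} to each element of an orthonormal basis of the symmetric matrices gives
\begin{align}
  \sup_{\norm{H}_F \leq 1}\norm{R_N(H)}_* = O_P(\chi_N) \:. \label{eq:noise}
\end{align}
For both $\Gamma = \Gamma_N$ and $\Gamma = \mathrm{Id}$, Theorem~\ref{thm:info}(ii) gives $\Gamma+\calI_N \lesssim_P \calI_N$. Therefore, uniformly in $E$,
\begin{align}
  J_N\norm{E}_F^2 \lesssim_P \calI_N(\calL E) \lesssim_P \norm{\calI_N\calL E}_*^2 \:. \label{eq:signal}
\end{align}
Combining these bounds, there is a $K_N = O_P(1)$ such that every $H \in \calC_N(\Gamma)$ satisfies
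\begin{align*}
  \norm{H-P}_F \leq K_N\chi_NJ_N^{-1/2}\big(1 + \norm{P}_F + \norm{H-P}_F\big) \:.
\end{align*}
If $\chi_NJ_N^{-1/2} \to 0$ in probability, the last term can be absorbed on the left. Then all of $\calC_N(\Gamma)$ lies within $O_P(\chi_NJ_N^{-1/2})$ of $P$. In that case \eqref{eq:noise} and~\eqref{eq:signal} also show that the linear part of $S_N$ is injective with probability tending to one. So \eqref{eq:nlstd} has a unique solution, and it lies in $\calC_N(\Gamma)$.

For $\Gamma = \Gamma_N$ we have $\chi_N = O_P(1)$, because $\calI_N \lesssim_P \Gamma_N$. For $\Gamma = \mathrm{Id}$ and $\rho \leq 1$ we have $\chi_N = O_P(\log N)$, because the expected trace of $\calI_N$ is polynomially bounded in $N$. All claims follow.
\end{proof}

\section{Examples}
\label{sec:examples}

We give three applications. They concern the ordinary LSTD estimator, stable systems, and control.

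\subsection{Ordinary LSTD is inconsistent}

The weights in~\eqref{eq:nlstd} matter. On the following system, normalized LSTD converges at the optimal rate $N^{-1/4}$.

\begin{prop}
\label{prop:lstd}
Let $L = \diag(1,0)$, $M = I$ and $\gamma \in (0,1)$. No sequence of solutions of the LSTD equations $\sum_{k<N}(X_kX_k^\T+\eta I)\TD_k(H) = 0$ converges to $P$ in probability.
\end{prop}

The proof is in Appendix~\ref{sec:appendix}. It follows that the guarantee of~\cite{tu18} cannot be extended to all policies with a finite value function.

\subsection{An exponential gap on stable systems}

Lemma~\ref{lem:change} and Proposition~\ref{prop:alt} are non-asymptotic, so they also apply to stable systems with large transients.

\begin{cor}
\label{cor:exp}
Let $n \geq 3$, $\gamma = 1/8$ and $M = I$. Let $L$ be the nilpotent matrix given by $Lx = 2(0,x_1,\dots,x_{n-1})$. There are universal constants $c, C > 0$ and a $p \in \calM(Cn)$ with $\Tr(P_p) - \Tr(P) \geq c$, such that the laws of the first $2^n$ transitions under $\Pr$ and $\Pr_p$ are within $0.1$ in total variation. The plug-in estimator determines $\Tr(P)$ to within $\varepsilon \leq 1$, with probability $0.9$, from $Cn^4/\varepsilon^2$ transitions.
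\end{cor}
\begin{proof}
All constants in this proof are universal. Take $x^\T Dx = x_1^2$. For $k \geq 2$, let $i = \min(k,n-1)$. The coordinate $X_{k,1}$ is standard normal and independent of $X_{k,i}$, which has variance at least $4^{i-1}$. Since $|LX_k| \geq |X_{k,i}|$, the $k$-th term of $\Ibar_N(D)$ has mean at most $C2^{-i}$. The terms with $k \leq 1$ have mean at most $3$. Hence $\E\Ibar_N(D) \leq C$ for $N = 2^n$.

Apply Proposition~\ref{prop:alt} with a small constant $\varepsilon$, followed by Lemma~\ref{lem:change} and Markov's inequality. Since $\gamma\norm{L}^2 = 1/2$, we have $\norm{P_p} \leq 4$, and so $v_0 \leq Cn$.

In~\eqref{eq:ols} we have $b_N \leq Cn^2$. The map $L \mapsto P$ is $C$-Lipschitz in operator norm on $\{\gamma\norm{L}^2 \leq 3/4\}$. So the error in the trace is at most $Cn^2/\sqrt N$ once $N \geq Cn^2$.
\end{proof}

Thus a model-free confidence interval for the return of this policy has constant length after $2^n$ samples, although the state forgets its past exactly after $n$ steps. The controllability Gramian has condition number $\Theta(4^n)$. Tu and Recht asked whether the dependence of their bound on this condition number is real. Corollary~\ref{cor:exp} shows that some polynomial dependence is necessary for every model-free method.

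\subsection{Learning the optimal controller}

Choosing the inputs does not remove the obstruction. Consider a scalar plant next to an uncontrolled double integrator:
\begin{align}
  X_{k+1} = AX_k + BU_k + W_k \:, \quad A = \begin{bmatrix} 1/2 & 0 & 0 \\ 0 & 1 & 0 \\ 0 & 1 & 1 \end{bmatrix} \:, \quad B = \begin{bmatrix} 1 \\ 0 \\ 0 \end{bmatrix} \:. \label{eq:control}
\end{align}
The cost is $|x|^2+u^2$, with any discount factor $\gamma \in (0,1)$. Under i.i.d.\ standard normal inputs, the pair $(X_k,U_k)$ is a linear system with spectral radius one. So least squares identifies $(A,B)$, and hence the optimal gain, by~\eqref{eq:ols}.

\begin{cor}
\label{cor:control}
There is an MDP with the same cost, Gaussian transitions, a quadratic optimal $Q$-function and a linear optimal policy, for which the following holds. Consider any learner whose adaptively chosen inputs satisfy $\sup_k\E U_k^{20} < \infty$ on~\eqref{eq:control}. If its estimates converge in probability to the optimal gain on that MDP, then on~\eqref{eq:control} they converge to a suboptimal gain.
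\end{cor}
\begin{proof}
Let $-V_H$ be the optimal cost-to-go of~\eqref{eq:control} for the cost $|x|^2+2u^2$, so that $H \succcurlyeq I$. Define the transitions by Lemma~\ref{lem:kernel} with $f = Ax+Bu$ and $b = u^2/\gamma$. Under these transitions, $|x|^2+u^2-\gamma\E V_H(X')$ equals the optimal $Q$-function of~\eqref{eq:control} for the cost $|x|^2+2u^2$. So $-V_H$ solves the optimality equation of the new MDP.

The greedy policy has cost at most $-V_H$, since $-V_H \geq 0$. Any policy of finite cost has $\gamma^k\E|X_k|^2 \to 0$, and therefore cost at least $-V_H$. So the optimal gain of the new MDP is the LQR gain for the input cost $2u^2$.

For the input cost $Ru^2$, the optimal input is $-\frac{\gamma h}{2(1+\gamma h)}x_1$. Here $h$ is the Riccati solution of the scalar plant with cost $x_1^2/R+u^2$. It is strictly decreasing in $R$, so the gains for $R = 1$ and $R = 2$ differ.

Finally, $\KL_k \lesssim U_k^4/(1+z_k^2)$ with $z_k = X_{k,2}+X_{k,3}$. Under~\eqref{eq:control}, $z_k$ is Gaussian with variance $\gtrsim k^3$, whatever the inputs are. By the calculation~\eqref{eq:holder}, $\sum_k\KL_k < \infty$ almost surely. Lemma~\ref{lem:change} shows that the law of the whole interaction with~\eqref{eq:control} is absolutely continuous with respect to its law on the new MDP.
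\end{proof}

\section{Conclusion}

We determined the optimal rate of model-free policy evaluation on discounted LQR without assuming stability. Growth of the state, which is harmless for identifying a marginally stable model, drowns the small modes in the temporal differences. Depending on the Jordan structure, the resulting gap to model-based estimation can be polynomial, exponential, or infinite. Three questions remain.

\paragraph{Resonant explosive systems.}
When $\mu^2 \geq \rho > 1$ and two of the products $\lambda_i\lambda_j$ coincide, we have proved only the lower bound. The quadratic features are then asymptotically collinear in a random direction. A similar degeneracy makes least squares inconsistent for irregular explosive systems~\cite{sarkar19}.

\paragraph{Adaptive confidence sets.}
The estimator~\eqref{eq:nlstd} attains the rates of Theorem~\ref{thm:main}(c) without knowledge of $L$. Our confidence set of optimal diameter uses a regularizer that depends on $L$, and our bound for the default regularizer does not cover the logarithmic rows. Is there one confidence procedure that is optimal for all $L$ at once?

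\paragraph{Stronger structural assumptions.}
Our competing chains satisfy the linear-architecture assumption, but their Bellman operators need not map every quadratic to a quadratic. A method that is promised this closure property faces fewer alternatives, and its table of rates may be different.

\appendix
\section{Proof of Proposition~\ref{prop:lstd}}
\label{sec:appendix}

Write $X_k = (z_k,y_k)$. Then $z_{k+1} = z_k+w_k$ is a Gaussian random walk, and the $y_k$, $k \geq 1$, are i.i.d.\ standard normal and independent of it. Here $P = \diag(1/(1-\gamma),1)$. Put $h_k = z_k/\sqrt N$.

By the martingale functional central limit theorem, the partial sums of $N^{-1/2}\big(w_k,\,(y_k^2-1)w_k/\sqrt2\big)$ converge in law to a pair $(B,B')$ of independent Brownian motions on $[0,1]$. These partial sums are martingales with bounded variance. Hence discrete stochastic integrals of polynomials in $h_k$ against them converge, jointly with the sums, to the corresponding It\^o integrals~\cite[Theorem 2.2]{kurtz91}. Also, jointly, $N^{-1}\sum_kh_k^iy_k^j$ converges in law to $\E[y_1^j]\int B^i\,dt$.

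Suppose that solutions $H_N$ converge to $P$ in probability. Then $D = \calL(H_N-P) \to 0$. Put $a = ND_{zz}$ and $b = 2\sqrt ND_{zy}$. By~\eqref{eq:td}, the three LSTD equations are
\begin{align*}
  \frac1N\sum_{k<N}f_k\,(ah_k^2 + bh_ky_k + D_{yy}y_k^2) = \frac\gamma N\sum_{k<N}f_k\Delta_k(H_N) \:,
\end{align*}
for $f_k = h_k^2+\eta/N$, $f_k = h_ky_k$ and $f_k = y_k^2+\eta$.

A variance calculation shows that the linear functional $H \mapsto N^{-1}\sum_kf_k\Delta_k(H)$ has norm $O_P(1)$. We may therefore replace $H_N$ by $P$ on the right, which becomes $2\eta N^{-1/2}\sum_kf_kh_kw_k + o_P(1)$. The terms with $D_{yy}$ on the left are $o_P(1)$.

In the first two equations, the coefficient matrix of $(a,b)$ converges in law to $\diag(\int B^4dt,\int B^2dt)$. So $b = O_P(1)$, and $a$ converges in law to $a_\infty = 2\eta\int B^3dB\big/\int B^4dt$, jointly with the other quantities. Passing to the limit in the third equation gives, almost surely,
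\begin{align*}
  (1+\eta)\,a_\infty\int B^2\,dt = 2\eta(1+\eta)\int B\,dB + 2\sqrt2\,\eta\int B\,dB' \:.
\end{align*}
Given $B$, the last integral is a non-degenerate Gaussian variable and all other terms are constant. This is a contradiction. \qed

\end{document}
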